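# EF21-Prox with Sparse and Low-Rank Models: A Geometric-Mean Law for Compressed Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal error feedback method EF21-Prox of Fatkhullin et al. (2025) tolerates a regularizer, but its theory gains nothing from one: sending $k$ of $d$ coordinates multiplies the number of rounds by $d/k$. We ask whether a regularizer that keeps the *model* sparse makes the dense *gradients* cheaper to compress. It does. For $s$-sparse models, the unmodified method with Top-$k$ pays the factor $1+\sqrt{sd}/k$, so $\sqrt{sd}$ coordinates per round give the rate of uncompressed proximal gradient descent. For $m\times m$ models of rank $s$, messages of rank $\sqrt{sm}$ suffice. This geometric mean is intrinsic. Let $d_s=s$ for vectors and $d_s=sm$ for matrices. In an explicit high-dimensional regime, finding an $\varepsilon$-stationary point with $n$ workers has deterministic first-order communication complexity $\Theta(n\sqrt{d\,d_s}\,L\delta/\varepsilon^2)$ bits, where $L$ is the smoothness constant and $\delta$ the initial gap. For sparse vectors, the randomized complexity is $\widetilde\Theta(\sqrt{nsd}\,L\delta/\varepsilon^2)$.

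**Keywords:** error feedback, proximal methods, sparsity, low rank, communication complexity.

## 1 Introduction

We study the distributed composite problem
$$
\min_{x\in\mathbb R^d}\Big\{\Phi(x):=f(x)+r(x)\Big\},\qquad f:=\frac1n\sum_{i=1}^n f_i. \tag{1}
$$
Worker $i$ holds a smooth, possibly nonconvex loss $f_i$, and a server holds the regularizer $r$. The losses need not be similar. The cost of interest is the communication from the workers to the server.

Greedy compressors such as Top-$k$ reduce this cost and are usually combined with error feedback (Seide et al., 2014). The EF21 mechanism of Richtárik et al. (2021) achieves this under smoothness alone. Fatkhullin et al. (2025) extended it to (1) for convex $r$. Their method, EF21-Prox, needs $O(L\delta/(\alpha\varepsilon^2))$ rounds, where the contraction parameter of Top-$k$ is $\alpha=k/d$. Each worker therefore sends $O(dL\delta/\varepsilon^2)$ numbers, the same bound as without compression.

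That analysis treats all regularizers alike. In applications, however, $r$ is usually there to make the model sparse or of low rank. The gradients remain dense, and any of their coordinates may become important as the support moves. This suggests a question:

> *Does a sparse model make its dense gradients cheaper to communicate, and by how much?*

One might expect the price of a round to be the ambient dimension $d$, or else the model size $s$. We show that it is their geometric mean.

## 2 Contributions

Table 1 compares our results with earlier ones.

**Table 1.** Uplink communication per worker needed for $\varepsilon$-stationarity, divided by $L\delta/\varepsilon^2$. Constants and the initial gradient are omitted. The lower bounds hold in the regime of Theorem 4.

| Method | Source | Regularizer | Cost |
|---|---|---|---|
| Proximal gradient | classical | any | $d$ reals |
| EF21-Prox | Fatkhullin et al. (2025) | convex | $d$ reals |
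| MARINA (randomized) | Gorbunov et al. (2021) | none | $1+d/\sqrt n$ reals |
| EF21-Prox | Theorem 1 | sparse or low rank | $\sqrt{d\,d_s}$ reals |
| EF21-Prox | Theorem 2 | $\ell_1$ with weight $\lambda$ | $\sqrt{d(1+L\delta/\lambda^2)}$ reals |
| Dyadic variant | Theorem 3(a) | sparse or low rank | $\sqrt{d\,d_s}$ bits |
| Any deterministic protocol | Theorem 4(a) | sparse or low rank | $\Omega(\sqrt{d\,d_s})$ bits |
| Sampled variant | Theorem 3(b) | sparse | $\widetilde O(1+\sqrt{sd/n})$ bits |
| Any randomized protocol | Theorem 4(b) | sparse | $\widetilde\Omega(\sqrt{sd/n})$ bits |

**⋄ A better rate for the same algorithm.** EF21-Prox beats its uncompressed counterpart by a factor of order $\sqrt{d/d_s}$, with no assumption on the data beyond smoothness. The analysis allows nonconvex $r$, so it covers compressed iterative hard thresholding (Blumensath and Davies, 2009) and its low-rank analogue.

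**⋄ The $\ell_1$ penalty.** We also obtain a gain for this convex regularizer, without assuming that the iterates are sparse.

**⋄ The deterministic complexity.** We determine the number of bits up to a constant factor, for both sparse vectors and low-rank matrices. The lower bound allows arbitrary encodings and interaction, and makes no linear-span assumption.

**⋄ The value of randomness.** For sparse vectors, randomization saves a factor $\sqrt n$ and no more, up to logarithms.

## 3 Notations

We treat two settings together.

- In the *vector setting*, $m=d$, and the *magnitudes* $\sigma_1(x)\ge\dots\ge\sigma_m(x)$ are the sorted absolute entries of $x$.
- In the *matrix setting*, $x$ is an $m\times m$ matrix, $d=m^2$, and the magnitudes are its singular values.

We write $\|x\|_0$, $\|x\|_1$, $\|x\|$ and $\|x\|_\infty$ for the number of nonzero magnitudes, their sum, their Euclidean norm and their maximum. For matrices these are the rank and the nuclear, Frobenius and operator norms. The operator $\mathrm{Top}_k$ keeps the $k$ largest magnitudes, with ties broken arbitrarily. For matrices it is the truncated SVD. We assume $m\ge2$ and $1\le s,k\le m$, and put $d_s:=sd/m$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

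The set $\operatorname{prox}_{\gamma r}(x)$ consists of the minimizers of $r(y)+\|y-x\|^2/(2\gamma)$. Stationarity is measured by the size of the gradient mapping,
$$
\mathcal G_\gamma(x):=\sup\big\{\|x-x^+\|/\gamma:\ x^+\in\operatorname{prox}_{\gamma r}(x-\gamma\nabla f(x))\big\}.
$$
For a sparsity constraint this is a quantitative form of the $L$-stationarity of Beck and Eldar (2013). We call $x$ *$\varepsilon$-stationary* if $\mathcal G_{1/(40L)}(x)\le\varepsilon$.

## 4 Methods: EF21-Prox and Two Variants

All three methods start from $g_i^0=\nabla f_i(x^0)$ and take steps
$$
x^{t+1}\in\operatorname{prox}_{\gamma r}(x^t-\gamma g^t).
$$
We write $\Delta^t:=x^{t+1}-x^t$. The server can compute the model decrease
$$
\nu_t:=r(x^t)-r(x^{t+1})-\langle g^t,\Delta^t\rangle-\tfrac1{2\gamma}\|\Delta^t\|^2\ \ge 0 .
$$

**⋄ EF21-Prox.** Here $g^t=\frac1n\sum_i g_i^t$ and
$$
g_i^{t+1}=g_i^t+\mathrm{Top}_k\big(\nabla f_i(x^{t+1})-g_i^t\big).
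$$

The two variants below send finitely many bits. Both use $\gamma=1/(20L)$ and output the first $x^t$ with $\nu_t\le\gamma\varepsilon^2/32$.

**⋄ Dyadic variant.** Put $\eta=\varepsilon/160$ and $\tau=\eta/\sqrt s$. Choose $J$ with $\sqrt{m/s}\le2^J<2\sqrt{m/s}$, and let $\tau_j=2^{-(J-j)/6}\tau$.

Let $\ell_t=L\sum_{l<t}\|\Delta^l\|$. Worker $i$ linearly interpolates the points $(\ell_t,\nabla f_i(x^t))$, which gives a 1-Lipschitz curve. Let $u_l$ be its value at $l\eta$. Starting from $\hat u_0=u_0$, the worker transmits the increments in
$$
\hat u_l=\begin{cases}\hat u_{l-2^J}+\mathcal C_\tau(u_l-\hat u_{l-2^J}),& l\text{ a multiple of }2^J,\\[2pt] \hat u_{l-2^j}+\mathcal C_{\tau_j}(u_l-u_{l-2^j}),& l\text{ an odd multiple of }2^j,\ j<J.\end{cases}
$$
The quantizer satisfies $\|\mathcal C_\tau(v)-v\|_\infty\le\tau$ and is constructed in Lemma 4. The server averages the vectors $g_i^t=\hat u_{\lfloor \ell_t/\eta\rfloor}$. The first line is an EF21 update. The second fills the gaps with a binary tree, as in continual counting (Dwork et al., 2010).

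**⋄ Sampled variant (vectors).** Put $\tau=\varepsilon/(30\sqrt s)$. Each worker runs EF21 locally, with the compressor that rounds every entry toward zero to a multiple of $\tau$. It splits each update into *tokens* $\pm\tau e_j$. Tokens are processed one at a time, and each is reported independently with probability $p$. A report changes coordinate $j$ of the server's estimate by $\pm\tau/(pn)$.

After $n$ reports on a coordinate, all workers send their net counts of processed tokens for that coordinate. The server then corrects it, and a new *epoch* of that coordinate begins. This adapts randomized distributed counting (Huang et al., 2012; see Cohen et al., 2025, for adaptive inputs).

## 5 Theoretical Convergence Results

### 5.1 Assumptions

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz. The function $r$ is proper, lower semicontinuous and bounded below. Moreover, $\Phi(x^0)-\inf\Phi\le\delta<\infty$.

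**Assumption 2.** If $r(x)<\infty$, then $\|x\|_0\le s$.

We abbreviate $R:=L\delta/\varepsilon^2$. Bits are counted in the following model.

**Definition (first-order protocol).** A protocol knows $r$, $x^0$, the numerical parameters and the vectors $\nabla f_i(x^0)$. Depending on the bits sent so far and on shared random coins, it repeatedly does one of three things.

1. It *queries* a point $x\in\mathbb R^d$, and each worker privately learns $f_i(x)$ and $\nabla f_i(x)$.
2. It asks one worker for a public bit, which may be any function of what that worker has seen.
3. It outputs a point. The output counts as a final query.

Bounds on the numbers of bits and queries must hold whatever the answers are. A protocol *succeeds* if, on every instance satisfying Assumptions 1 and 2, its output is $\varepsilon$-stationary with probability at least $2/3$.

### 5.2 Main results

**Theorem 1.** *Under Assumptions 1 and 2, run EF21-Prox with*
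$$
0<\gamma\le\frac1{L\,(2+17\sqrt{sm}/k)} .
$$
*Then, for all $T\ge1$,*
$$
\frac1T\sum_{t<T}\mathcal G_{\gamma/2}(x^t)^2\le\frac{16\delta}{\gamma T}.
$$
*In particular, with $k=\lceil\sqrt{sm}\rceil$ and $\gamma=1/(20L)$, one of the first $\lceil320R\rceil$ iterates is $\varepsilon$-stationary. Each message then consists of $O(\sqrt{d\,d_s})$ numbers.*

**Theorem 2.** *In the vector setting, let $r=\lambda\|\cdot\|_1$ and let each $\nabla f_i$ be $L$-Lipschitz. Suppose $\Phi(x^0)-\inf f\le\delta$ and $s:=\lceil32L\delta/\lambda^2\rceil\le d$. Then EF21-Prox with $k\ge\sqrt{sd}$ and $\gamma=1/(20L)$ satisfies*
$$
\frac1T\sum_{t<T}\mathcal G_\gamma(x^t)^2\le\frac{620L\delta}{T}.
$$

**Theorem 3.** *Let $R\ge1$. Both variants succeed with $O(R)$ queries, at the following total costs.*

*(a) The dyadic variant is deterministic and sends $O(n\sqrt{d\,d_s}\,R)$ bits.*

*(b) For a suitable $p$, the sampled variant sends $O\big((\sqrt{nsd}\,\log^{3/2}(ndR)+n)R\big)$ bits.*

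**Theorem 4.** *There are absolute constants $c,C>0$ such that the following holds. Let $s\ge C$ and $n\ge C\log d$, and consider a successful protocol with at most $N$ queries.*

*(a) In either setting, let $\Lambda=\sqrt{d/d_s}$ and suppose*
$$
C\Lambda\le R\le\frac{c\,\Lambda\, d_s}{\log(Nd)}. \tag{2}
$$
*If the protocol is deterministic, it needs at least $c\,n\sqrt{d\,d_s}\,R$ bits.*

*(b) In the vector setting, suppose (2) holds with $\Lambda=\sqrt{nd/(s\log d)}$. Then the protocol needs at least $c\sqrt{nsd/\log d}\;R$ bits, even if it is randomized.*

*Both bounds remain true if stationarity is defined by $\mathcal G_\gamma$ for any fixed $\gamma\le1/L$.*

Thus, in the regime (2), the deterministic complexity is $\Theta(n\sqrt{d\,d_s}\,R)$. For vectors with $n\le sd$, the randomized complexity is $\widetilde\Theta(\sqrt{nsd}\,R)$. The left inequality in (2) makes both quantities at least of order $nd$, up to logarithms in the randomized case, so they are not dominated by the $nd$ entries of the initial gradients. The right inequality is a high-dimension requirement of the kind usual in oracle lower bounds.

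**Discussion of results and comparison to prior work.**

- Richtárik et al. (2023) showed that EF21 can beat gradient descent when features are rare, which forces the local gradients to be sparse. In our results all gradients may be dense, and the gain comes from $r$.
- Later work on constrained and composite error feedback (Islamov et al., 2025; Gao et al., 2025) treats general contractive compressors. Its compression factor does not improve with the structure of $r$. Identification methods (Grishchenko et al., 2021) exploit the eventual stabilization of the support. Our support may change at every step.
- The round lower bounds of Huang et al. (2022) concern worst-case compressors from a given class. In Theorem 4 the protocol chooses its own encoding.
- Acharya et al. (2019) obtain sublinear communication for learning norm-bounded linear models. In contrast, Braverman et al. (2016) show that optimal sparse mean estimation needs communication linear in $d$. Our bounds show how often optimization must pay such a linear price. For deterministic protocols it is once every $\sqrt{d/d_s}$ steps.

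### 5.3 Proof sketches

**Upper bounds.** A step between two $s$-sparse points sees only $2s$ magnitudes of the gradient error. Top-$k$ keeps this error flat: its largest magnitude is of order $\sqrt m/k$ times the gradient change per step, although its Euclidean norm can be $m/k$ times that change. The factor $\sqrt{sm}/k$ follows.

**Lower bounds.** We build a chain of hidden stages, following Carmon et al. (2020) and Arjevani et al. (2023). To pass a stage, the protocol must find a sparse direction hidden in the average of $n$ dense vectors. For deterministic protocols this takes $\Omega(nd)$ bits. All stages reuse the same coordinates, and only a short key is kept from each, so the model stays sparse. The dense vectors raise the smoothness constant by a factor $\Lambda$, which leaves room for about $R/\Lambda$ stages.

## Conclusion

For sparse and low-rank models, the deterministic price of a round is the geometric mean of the ambient dimension and the model size. EF21-Prox already achieves this count in real numbers, and its dyadic variant achieves it in bits.

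The results are theoretical and have some limits. The lower bounds need $n\ge C\log d$ and condition (2), and they do not cover private local queries. Their regularizer combines a sparsity or rank constraint with a norm penalty and ball constraints. The randomized complexity for low-rank models is not determined here.

---

## Appendix A. Greedy Compression

Let $e^t=\nabla f(x^t)-g^t$ and
$$
E_t:=\max\{\langle e^t,u\rangle:\ \|u\|\le1,\ \|u\|_0\le2s\}.
$$
This is a norm of $e^t$, and $E_t\le\min\{\|e^t\|,\sqrt{2s}\,\|e^t\|_\infty\}$.

**Lemma 1.** *Under Assumptions 1 and 2, for arbitrary $g^t$,*
$$
\Phi(x^{t+1})\le\Phi(x^t)-\nu_t-\Big(\frac1{2\gamma}-\frac L2\Big)\|\Delta^t\|^2+E_t\|\Delta^t\|, \tag{3}
$$
$$
\mathcal G_{\gamma/2}(x^t)^2\le\frac{16\nu_t}\gamma+16E_t^2. \tag{4}
$$

*Proof.* Inequality (3) follows from smoothness, the definition of $\nu_t$, and $\|\Delta^t\|_0\le2s$.

For (4), take $\tilde x\in\operatorname{prox}_{\gamma r/2}(x^t-\frac\gamma2\nabla f(x^t))$ and put $a=\|\tilde x-x^t\|$. Comparing $\tilde x$ with $x^t$ in its defining problem gives
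$$
\langle\nabla f(x^t),\tilde x-x^t\rangle+r(\tilde x)-r(x^t)\le-a^2/\gamma .
$$
Comparing $x^{t+1}$ with $\tilde x$ then gives
$$
-\nu_t\le-\frac{a^2}{2\gamma}+E_ta\le-\frac{a^2}{4\gamma}+\gamma E_t^2 .
$$
Multiply by $16/\gamma$ and rearrange. ∎

The next lemma adapts the averaging argument for the cup game (Dietz and Sleator, 1987).

**Lemma 2.** *There are weights $w_j\ge0$ with $\sum_{j\ge1}w_j\le3\sqrt m/k$ such that EF21-Prox satisfies, for any regularizer,*
$$
\|e^t\|_\infty\le L\sum_{j=1}^t w_j\|\Delta^{t-j}\| .
$$

*Proof.* Let $h_l(v)$ be the mean of the $l$ largest magnitudes of $v$. It is a norm, and $h_l(v)\le\|v\|/\sqrt l$. Removing the $k$ largest magnitudes gives
$$
h_l(v-\mathrm{Top}_kv)\le h_{\min\{l+k,m\}}(v),\qquad h_m(v-\mathrm{Top}_kv)\le(1-k/m)\,h_m(v). \tag{5}
$$
The local error $e_i^t=\nabla f_i(x^t)-g_i^t$ starts at zero. It equals $v-\mathrm{Top}_kv$ for
$$
v=e_i^{t-1}+\nabla f_i(x^t)-\nabla f_i(x^{t-1}).
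$$

Put $I=\lceil(m-1)/k\rceil$. Starting from $h_1(e_i^t)$, go backward in time. Use the first inequality of (5) for $I$ steps and the second thereafter, applying the triangle inequality at each step. This proves the stated bound for $e_i^t$, with
$$
w_j=(1+jk)^{-1/2}\quad(j<I),\qquad w_j=(1-k/m)^{j-I}m^{-1/2}\quad(j\ge I).
$$
The first group sums to at most $2\sqrt{(I-1)/k}\le2\sqrt m/k$. The second sums to $\sqrt m/k$. Average over $i$. ∎

**Proof of Theorem 1.** Put $\kappa=3\sqrt2\,L\sqrt{sm}/k$, so that $1/\gamma\ge2L+4\kappa$. Lemma 2 and Young's convolution inequality give
$$
\sum_{t<T}E_t^2\le2s\sum_{t<T}\|e^t\|_\infty^2\le\kappa^2\sum_{t<T}\|\Delta^t\|^2 . \tag{6}
$$
Sum (3), and use Cauchy–Schwarz with (6). This yields
$$
\Phi(x^T)+\sum_{t<T}\nu_t+\frac1{4\gamma}\sum_{t<T}\|\Delta^t\|^2\le\Phi(x^0). \tag{7}
$$
Since $\kappa\le1/(4\gamma)$, inequalities (4), (6) and (7) imply
$$
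\sum_{t<T}\mathcal G_{\gamma/2}(x^t)^2\le\frac{16}\gamma\sum_{t<T}\Big(\nu_t+\frac{\|\Delta^t\|^2}{16\gamma}\Big)\le\frac{16\delta}\gamma .\qquad∎
$$

**Proof of Theorem 2.** Redefine $E_t:=\sqrt s\,\|e^t\|_\infty$, so (6) still holds. We prove by induction that (3) holds with the term $\nu_t$ omitted.

Suppose this is true before time $t$. Then (7) holds for $T=t$ without the $\nu$ terms. Hence
$$
\sum_{l<t}\|\Delta^l\|^2\le4\gamma\delta,\qquad \|\nabla f(x^t)\|^2\le2L(f(x^t)-\inf f)\le2L\delta .
$$
Lemma 2 gives $\|e^t\|_\infty\le3L\sqrt{4\gamma\delta/s}\le\lambda/4$.

Call coordinate $j$ *large* if $|\nabla_jf(x^t)|>\lambda/4$. There are at most $s$ large coordinates. Put
$$
A_j=\nabla_jf(x^t)\Delta_j^t+\lambda|x_j^{t+1}|-\lambda|x_j^t| .
$$
For large $j$, optimality of the proximal step gives $A_j\le-(\Delta_j^t)^2/(2\gamma)+|e_j^t||\Delta_j^t|$.

For any other $j$ we have $|g_j^t|\le\lambda/2$. Soft thresholding therefore moves $x_j^t$ toward zero by $\min\{|x_j^t|,\gamma b_j\}$ for some $b_j\in[\lambda/2,3\lambda/2]$. Thus
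$$
A_j\le-\tfrac34\lambda|\Delta_j^t|\le-(\Delta_j^t)^2/(2\gamma).
$$
Summing over $j$ and using smoothness completes the induction.

Now consider the proximal step with the exact gradient. It moves a large coordinate by at most $|\Delta_j^t|+\gamma|e_j^t|$. It moves any other coordinate by at most $\min\{|x_j^t|,\frac54\gamma\lambda\}\le\frac52|\Delta_j^t|$. Hence $\mathcal G_\gamma(x^t)\le\frac5{2\gamma}\|\Delta^t\|+E_t$. By (6) and (7),
$$
\sum_{t<T}\mathcal G_\gamma(x^t)^2\le\Big(\frac{11}{4\gamma}\Big)^2\,4\gamma\delta\le620L\delta.\qquad∎
$$

## Appendix B. Upper Bounds in Bits

**Lemma 3.** *Use $\gamma=1/(20L)$ and the stopping rule of Section 4. As long as $E_t\le\varepsilon/10$, at most $1000R$ steps are taken, and their total length is at most $8\delta/\varepsilon$. If the method stops at such a time, its output is $\varepsilon$-stationary.*

*Proof.* Insert $E_t\|\Delta^t\|\le\gamma E_t^2+\|\Delta^t\|^2/(4\gamma)$ into (3). Every step taken decreases $\Phi$ by at least
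$$
\frac{\varepsilon^2}{1000L}+4L\|\Delta^t\|^2\ge\frac\varepsilon8\|\Delta^t\| .
$$
This gives the first two claims. The last follows from (4), since $\frac12+\frac{16}{100}<1$. ∎

**Lemma 4.** *For $0<\theta\le3$, every $v$ with $\|v\|\le\theta\tau\sqrt m$ can be encoded to accuracy $\tau$ in $\|\cdot\|_\infty$ with at most $Cd\,\theta^{3/2}$ bits.*

*Proof.* These are standard entropy estimates. For vectors, round $v/\tau$ toward zero. The result is an integer vector of $\ell_1$ norm at most $a=\lfloor\theta^2d\rfloor$. There are at most $2^a\binom{d+a}{a}$ such vectors, and the logarithm of this number is at most $\theta^2d\log(2e(1+\theta^{-2}))\le Cd\,\theta^{3/2}$.

For matrices, Fact (ii) of Appendix D gives a net whose logarithmic size is at most $C(\theta^2m)m\le C'd\,\theta^{3/2}$. ∎

**Proof of Theorem 3(a).** Unrolling $\hat u_l$ back to the last multiple of $2^J$ uses each level $j<J$ at most once. Therefore
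$$
\|\hat u_l-u_l\|_\infty\le\sum_{j\le J}\tau_j\le10\tau .
$$
The current gradient is within Euclidean distance $\eta$ of the last sample. Hence $E_t\le10\tau\sqrt{2s}+\eta\le\varepsilon/10$. By Lemma 3 the method succeeds, and each worker encodes $O(R)$ samples.

At level $J$, the encoded vector has norm at most $2^J\eta+\tau\sqrt m\le3\tau\sqrt m$. At level $j<J$, its norm is at most
$$
2^j\eta\le2\cdot2^{-5(J-j)/6}\,\tau_j\sqrt m .
$$
By Lemma 4, a message of level $j\le J$ costs at most $Cd\,2^{-5(J-j)/4}$ bits. At most a fraction $2^{-j}$ of the samples have level $j$. The cost per sample is thus at most
$$
Cd\,2^{-J}\sum_{j\le J}2^{-(J-j)/4}=O(d\sqrt{s/m})=O(\sqrt{d\,d_s}).\qquad∎
$$

**Proof of Theorem 3(b).** Rounding toward zero satisfies $\|v\|_1=\|\mathcal C(v)\|_1+\|v-\mathcal C(v)\|_1$. By telescoping, one worker creates at most $L\sqrt d\sum_t\|\Delta^t\|/\tau$ tokens. While Lemma 3 applies, the total number of tokens is therefore at most
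$$
W:=\lceil240\,n\sqrt{sd}\,R\rceil .
$$
Take $p=\min\{1,C\sqrt{\log W/n}\}$. If $p=1$ there is no sampling error, so suppose $p<1$.

Within an epoch, the sampling error is $\tau/(pn)$ times a sum of terms $\pm(B-p)$, where the $B$ are the reporting coins. Each sign is determined before its coin is tossed. The sum is therefore a martingale, with increments bounded by 1 and conditional variances at most $p$.

An epoch has more than $\lceil2n/p\rceil$ tokens with probability at most $e^{-n/4}$. By Freedman's inequality, the martingale exceeds $pn$ in absolute value within that many tokens with probability at most $2e^{-p^2n/8}$. Take a union bound over the first $W$ nonempty epochs. With probability at least $0.9$, all their sampling errors are at most $\tau$. On this event, induction gives $\|e^t\|_\infty\le2\tau$ and $E_t\le\varepsilon/10$ throughout.

By Markov's inequality, the first $W$ tokens produce at most $10pW$ reports with probability at least $0.9$. Each report costs $O(\log(dW))$ bits, including its share of the correction that ends the epoch. Each worker also needs $O(1)$ bits per round to end its turn. This gives the stated total, and the protocol aborts if that total is exceeded. ∎

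## Appendix C. Lower Bounds

### C.1 The hard instance

View $x$ as an array with $m$ rows, each of length $d/m$. Let $G\ge20$ be an absolute integer constant, fixed in Lemma 6, and put $q=\lfloor s/(4G)\rfloor$. A *block* consists of $q$ rows and has $Q=qd/m=\Theta(d_s)$ entries.

Let $M$ be the largest integer with $M\equiv1\pmod G$ and $(M+1)q\le m$. The variable $z$ occupies $M$ disjoint blocks and has $D=MQ\ge d/2$ entries. One further block stores $y_1,\dots,y_K\in\mathbb R^b$, where
$$
b=\lceil C\log(Nd)\rceil,\qquad K\ge2,\qquad Kb\le Q. \tag{8}
$$

Put $\lambda=1/(32\sqrt q)$. Set $r(x)=\lambda\|z\|_1$ if all unused entries vanish and
$$
\|y_l\|\le1\ \text{ for all } l,\qquad\|z\|\le1,\qquad\|z\|_0\le19q .
$$
Otherwise set $r(x)=\infty$. Assumption 2 holds because $20q\le s$. We start from $x^0=0$.

A tuple $(X_1,\dots,X_n,v)$ of arrays shaped like $z$ is *planted* if
$$
\|v\|_0\le2q,\quad\tfrac34\le\|v\|\le2,\quad\frac1n\sum_iX_i=v+\zeta+\zeta',\quad\|\zeta\|_\infty\le\frac\lambda2,\quad\|\zeta'\|\le\frac1{32}.
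$$
The data of stage $l$ are a planted tuple $(X_{1,l},\dots,X_{n,l},v_l)$ and a key $w_l\in\{\pm b^{-1/2}\}^b$.

Fix a smooth nondecreasing function $\psi$ that equals 0 on $(-\infty,\frac14]$ and 1 on $[\frac12,\infty)$. Let $\Psi(a)=\int_0^a\psi$. Let $\rho(u)=\chi(\|u\|^2)u$, where $\chi$ is smooth, takes values in $[0,1]$, equals 1 on $[0,2]$ and vanishes on $[4,\infty)$. Then $\|\rho\|\le2$, and the first two derivatives of $\rho$ are bounded independently of the dimension. Define
$$
a_l=\langle w_l,\rho(y_l)\rangle,\qquad p_l=\langle v_l,\rho(z)\rangle,\qquad\vartheta_l=\tfrac\pi2\psi(a_l-\tfrac14),\qquad\Gamma_l=\cos^2\vartheta_l\prod_{j<l}\sin^2\vartheta_j .
$$
The gates $\Gamma_l$ smoothly select the first stage whose key has not been found. With $C_0=1+5\pi\sup\psi'$, set
$$
f_i(x)=-\sum_{l=1}^K\Gamma_l\Big[\langle X_{i,l},\rho(z)\rangle+(1+a_l)\psi(p_l)\Big]-C_0\sum_{l=1}^K\Psi(a_l). \tag{9}
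$$

**Lemma 5.** *Suppose $\|X_{i,l}\|\le\Lambda_0$ for all $i,l$, where $\Lambda_0\ge1$.*

1. *Each $\nabla f_i$ is Lipschitz with constant $L_0=C\Lambda_0\ge1$, and $\Phi(0)-\inf\Phi\le CK$.*
2. *If $\gamma\le1/L_0$ and $\mathcal G_\gamma(x)\le1/64$, then $a_K(x)>1/4$.*
3. *Form $f_i^{(l)}$ from (9) by replacing $a_l,\dots,a_K$ and $p_l$ by zero. It depends only on $X_{i,l}$ and the data of earlier stages. It has the same value and gradient as $f_i$ wherever $p_l,a_l,\dots,a_K\le1/4$.*

*Proof.* **Part 1.** Differentiate along a unit direction. The $y_l$ use disjoint entries, so $\sum_l(\vartheta_l')^2\le C$ and $\sum_l|\vartheta_l''|\le C$.

Consider the unit vector $\Theta=\bigotimes_l(\cos\vartheta_l,\sin\vartheta_l)$. Rotating different subsets of its factors by a right angle gives orthonormal vectors. Hence
$$
\|\Theta'\|^2=\sum_l(\vartheta_l')^2,\qquad\|\Theta''\|\le\sum_l|\vartheta_l''|+\sqrt3\sum_l(\vartheta_l')^2 .
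$$
The $\Gamma_l$ are sums of squared entries of $\Theta$ over disjoint index sets. Therefore
$$
\sum_l\Gamma_l\le1,\qquad\sum_l|\Gamma_l'|\le2\|\Theta'\|\le C,\qquad\sum_l|\Gamma_l''|\le2\|\Theta'\|^2+2\|\Theta''\|\le C .
$$
Each bracket in (9) is bounded by $C\Lambda_0$, as are its first two derivatives. The last sum in (9) is separable and has a bounded second derivative. This proves smoothness.

On $\operatorname{dom}r$, the bracket averaged over $i$ has absolute value at most
$$
2+\tfrac\lambda2\sqrt{19q}+\tfrac1{32}+2\le5 .
$$
Thus $\Phi\ge-5-C_0K$, while $\Phi(0)=0$.

**Part 2.** Take $x^+\in\operatorname{prox}_{\gamma r}(x-\gamma\nabla f(x))$, and put
$$
e=(x-x^+)/\gamma+\nabla f(x^+)-\nabla f(x).
$$
Then $\|e\|\le1/32$ and
$$
x^+\in\operatorname{prox}_{\gamma r}\big(x^++\gamma(e-\nabla f(x^+))\big). \tag{10}
$$
Until the last sentence of this part, all quantities are evaluated at $x^+$, near which $\rho$ acts as the identity.

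Test the optimality condition for $y_l$ in (10) against the feasible point $w_l$. This gives $-(\partial f/\partial a_l)(1-a_l)\le2\|e\|$. Consequently,
$$
\partial f/\partial a_l\le-1\quad\Longrightarrow\quad a_l\ge15/16. \tag{11}
$$
We have $\sum_j|\partial\Gamma_j/\partial a_l|\le\pi\sup\psi'$. By the choice of $C_0$, the premise of (11) holds whenever $a_l\ge\frac12$. So each $a_l$ is either below $\frac12$ or at least $\frac{15}{16}$.

Suppose $l$ is the first index with $a_l<\frac12$. Near $x^+$ we then have $\Gamma_l=1$, and all other gates vanish. The $z$-component of $e-\nabla f$ is therefore
$$
u=(1+t)v_l+\zeta+e',\qquad t=(1+a_l)\psi'(p_l)\ge0,\quad\|\zeta\|_\infty\le\tfrac\lambda2,\quad\|e'\|\le\tfrac1{16}.
$$
Weyl's inequality gives
$$
\sigma_{18q+1}(u)\le\tfrac\lambda2+\sigma_{16q+1}(e')<\lambda .
$$

By Fact (i), the proximal map for $z$ soft-thresholds the magnitudes by $\gamma\lambda$, keeps the largest $19q$, and projects onto the unit ball. By (10) it maps $z+\gamma u$ to $z$. Hence $u$ has at least $\|z\|_0$ magnitudes of size at least $\lambda$, which forces $\|z\|_0\le18q$. The truncation is thus inactive, and $z$ is also the proximal point without the constraint on $\|z\|_0$. It follows that $z$ maximizes $\langle u,\cdot\rangle-\lambda\|\cdot\|_1$ over the unit ball.

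Comparing $z$ with $v_l/\|v_l\|$ yields
$$
(1+t)p_l+\tfrac1{16}\ \ge\ (1+t)\|v_l\|-\tfrac32\lambda\sqrt{2q}-\tfrac1{16}.
$$
So $p_l\ge\frac34-\frac15>\frac12$. Then $\psi(p_l)=1$ and $\partial f/\partial a_l\le-1$, which contradicts (11).

We conclude that $a_K(x^+)\ge\frac{15}{16}$. Since $\|x-x^+\|\le\frac1{64}$, we get $a_K(x)>\frac14$.

**Part 3.** Near such a point $\vartheta_l=0$, so all later gates vanish. Moreover, $\psi$, $\psi'$ and $\Psi$ vanish on $(-\infty,\frac14]$. ∎

### C.2 One stage

In a *stage protocol*, worker $i$ holds $X_i$, and the workers deterministically exchange at most $B$ public bits. The transcript determines a list of at most $N$ arrays of norm at most 2. The list *hits* $v$ if one of its members has inner product greater than $1/4$ with $v$.

**Lemma 6.** *Let $B\le cnD$. For every stage protocol there is a planted tuple with $\|X_i\|=\sqrt M$ whose list does not hit $v$.*

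*Proof.* Let $X_i=\xi_i/\sqrt Q$, where $\xi_i$ ranges over
$$
\Omega=\{\xi\in\{\pm1\}^D:\ \|\xi\|_\infty\le C_1\sqrt{Q/q}\}.
$$
By Fact (iii), an absolute constant $C_1\ge1$ ensures $|\Omega|\ge2^{D-1}$. Fix $G$ so that $4C_1/\sqrt G\le1/128$.

*Step 1: choose a transcript.* Call an input *balanced* if $\|\frac1n\sum_iX_i\|_\infty\le\lambda/4$. The set $\Omega$ is symmetric and $n\ge C\log d$. By Fact (iii), at least 99% of $\Omega^n$ is balanced.

The transcripts partition $\Omega^n$ into at most $2^B$ product sets. Those in which more than a tenth of the inputs are unbalanced have total measure at most $1/10$. Those of measure below $2^{-B-1}$ have total measure at most $1/2$. Choose a set $A_1\times\dots\times A_n$ of neither kind, and draw $\xi$ uniformly from it. The deficiencies $\kappa_i=D-\log_2|A_i|$ satisfy
$$
\sum_i\kappa_i\le B+1+n\le2cnD .
$$

*Step 2: choose where each input may change.* Divide the workers into $G$ groups of size at most $2n/G$. Choose a uniformly random block $S$ of $z$. Divide the other blocks at random into $G$ equal families, one for each group. Let $U_i$ consist of $S$ and the family of the group of worker $i$. Given $U_i$, the block $S$ is uniform among its $|U_i|\ge M/G$ blocks.

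Let $F_i\subseteq\{\pm1\}^Q$ be the set of restrictions to $S$ of those members of $A_i$ that agree with $\xi_i$ outside $U_i$. For a fixed family $U$, subadditivity of entropy (in bits) gives
$$
\sum_{S\in U}H(\xi_{i,S}\mid\xi_{i,U^c})\ge H(\xi_{i,U}\mid\xi_{i,U^c})\ge|U|Q-\kappa_i .
$$
Entropy is at most the logarithm of the support size, so
$$
\mathbb E\big[Q-\log_2|F_i|\big]\le G\kappa_i/M=GQ\kappa_i/D. \tag{12}
$$

*Step 3: plant.* Draw an independent uniform sign pattern $\omega$ on $S$. Let $v=\omega/\sqrt Q$, extended by zero. Then $\|v\|=1$ and $\|v\|_0\le q$. Choose $\xi_i'\in A_i$ that agrees with $\xi_i$ outside $U_i$ and is closest to $\omega$ on $S$ in Hamming distance. Put $X_i'=\xi_i'/\sqrt Q$. The transcript, and hence the list, is unchanged.

Write $\frac1n\sum_iX_i'=v+\zeta+\zeta'$, where $\zeta'$ is supported on $S$ and $\zeta$ outside $S$. Fact (iv), inequality (12) and Jensen's inequality give
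$$
\mathbb E\|\zeta'\|^2\le\frac4{nQ}\sum_i\mathbb E\operatorname{dist}(\omega,F_i)\le4\sqrt{2cG}.
$$
For small $c$, we thus have $\|\zeta'\|\le1/32$ with probability at least $1/2$.

Outside $S$, each group changes the average by at most $4C_1/(G\sqrt q)$ in $\|\cdot\|_\infty$. Different groups change disjoint rows. Their total change is therefore at most $\sqrt G$ times this amount, which is at most $\lambda/4$. If $\xi$ is balanced, it follows that $\|\zeta\|_\infty\le\lambda/2$.

By Hoeffding's inequality and (8), the fixed list hits $v$ with probability at most $Ne^{-Q/128}\le1/10$. The three failure probabilities sum to at most $\frac12+\frac1{10}+\frac1{10}<1$. ∎

For randomized protocols we work in the vector setting, where $Q=q$. Let $\beta=C\sqrt{\log d/n}\le\frac12$. Draw independent $V_1,\dots,V_D$, each equal to $+1$ or $-1$ with probability $1/(2M)$ apiece, and to zero otherwise. Given $V$, draw independent signs $\xi_{ij}$ with mean $\beta V_j$. Put
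$$
v=V/\sqrt q,\qquad X_i=\xi_i/(\beta\sqrt q). \tag{13}
$$
Then $\|X_i\|=\sqrt M/\beta$. By the Hoeffding and Chernoff bounds, this tuple is planted except with probability
$$
2De^{-n\beta^2/8192}+2e^{-cq}\le\frac1{100d}.
$$

The next proof contains a binary case of the distributed data processing inequality of Braverman et al. (2016), which we derive directly.

**Lemma 7.** *Let $B\le cD/\beta^2$. Under (13), every stage protocol hits $v$ with probability at most $1/10$.*

*Proof.* Let $\Pi$ be the transcript, and measure information in nats. Fix $j$ and $V_{-j}$. The inputs producing a given transcript form a product set. Its probability, given the column $\xi_{\cdot j}$, therefore has the form $\prod_ic_i(1+\mu_i\xi_{ij})$, where $c_i\ge0$ and $\mu_i\in[-1,1]$ depend on the transcript.

The laws of $\Pi$ given $V_j=0$ and $V_j=\pm1$ thus satisfy
$$
P_\pm=P_0\prod_i(1\pm\beta\mu_i).
$$
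Given $V_j=0$ and $\Pi$, the signs $\xi_{ij}$ are independent with means $\mu_i$. Hence $\mathbb E_0\mu_i=0$, and Pinsker's inequality gives
$$
I_j:=I(\xi_{\cdot j};\Pi\mid V_j=0)\ge\tfrac12\,\mathbb E_0\sum_i\mu_i^2 .
$$
Since $\ln(1+u)\ge u-u^2$ for $|u|\le\frac12$, we obtain $\mathrm{KL}(P_0\|P_\pm)\le2\beta^2I_j$. By Fact (v) and the triangle inequality for the Hellinger distance,
$$
I(V_j;\Pi\mid V_j\ne0)\le\mathsf H^2(P_+,P_-)\le8\beta^2I_j .
$$

Now average over $V_{-j}$. The columns are independent given $V$, so
$$
(1-1/M)\sum_j\mathbb EI_j\le\sum_jI(\xi_{\cdot j};\Pi\mid V)\le I(\xi;\Pi\mid V)\le B .
$$
The entries of $V$ are independent given its support $S$. Therefore
$$
I(V;\Pi\mid S)\le\sum_jI(V_j;\Pi\mid S,V_{-j})\le\frac{16\beta^2B}M\le16cq .
$$
If $V$ and $\Pi$ were independent given $S$, a hit would have probability at most $Ne^{-q/128}\le e^{-q/256}$. Fact (vi) bounds its true probability by $256(16c+\ln2/q)\le1/10$. ∎

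### C.3 Proof of Theorem 4

Fix any key $w_1$ and any unit $v_1$ with $\|v_1\|_0=1$, and let $X_{i,1}=v_1$. The initial gradients then reveal nothing about later stages.

We simulate the protocol in stages $l=2,\dots,K$. During stage $l$, queries are answered using $f_i^{(l)}$, and the stage ends after $B$ bits. Once the earlier data are fixed, this is a stage protocol. Its list consists of the arrays $\rho(z)$ at the queried points.

For a fixed query, a uniform key $w_l$ gives $a_l>1/4$ with probability at most $e^{-b/128}$. By (8),
$$
KNe^{-b/128}\le1/100. \tag{14}
$$

**Deterministic protocols.** Take $B=\lfloor cnD\rfloor$ and $\Lambda_0=\sqrt M$. For $l=2,\dots,K$ in turn, choose the planted tuple by Lemma 6. Then use (14) to choose $w_l$ so that $a_l\le1/4$ at every query made so far.

By Lemma 5(3), all simulated answers agree with the final instance (9). A protocol that sends fewer than $(K-1)B$ bits produces its output during one of these stages. That output has $a_K\le1/4$, so $\mathcal G_\gamma>1/64$ there by Lemma 5(2).

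**Randomized protocols.** Take $B=\lfloor cD/\beta^2\rfloor$ and $\Lambda_0=\sqrt M/\beta$, and fix the protocol's coins. For $l\ge2$, draw the tuples from (13) and the keys uniformly, all independently. Now also end stage $l$ at the first query with $p_l>1/4$, and pass that query unanswered to the next stage. Consider three events.

- At most $(K-1)/2$ stages end with a hit. This has probability at least $4/5$, by Lemma 7 and Markov's inequality.
- All tuples are planted. This has probability at least $0.99$.
- For each $l\ge2$, every query of stages up to $l$ has $a_l\le1/4$. These queries are independent of $w_l$, so this has probability at least $0.99$ by (14).

All three hold with probability at least $0.78$. In that case the instance is valid and the simulation is faithful. A protocol sending fewer than $(K-1)B/2$ bits then cannot complete stage $K$, so its output has $\mathcal G_\gamma>1/64$. Averaging over the coins gives a valid instance on which it fails with probability greater than $1/3$.

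**Rescaling.** Let $\ell=64\varepsilon L_0/L$. Replace $f_i(x)$ by $64\varepsilon\ell\,f_i(x/\ell)$, and rescale $r$ in the same way. The smoothness constant becomes $L$. Stepsizes up to $1/L_0$ correspond to stepsizes up to $1/L$, and the gradient mapping is multiplied by $64\varepsilon$. The initial gap is at most $C\varepsilon^2\Lambda_0K/L$, which is at most $\delta$ for
$$
K=\lfloor cR/\Lambda_0\rfloor .
$$
In both cases $\Lambda_0=\Theta(\Lambda)$, so (2) implies (8). The lower bound is $\Omega(KB)=\Omega(RB/\Lambda_0)$. This is $\Omega(n\sqrt{d\,d_s}\,R)$ in case (a) and $\Omega(\sqrt{nsd/\log d}\;R)$ in case (b). ∎

## Appendix D. Useful Facts

**(i) Magnitudes.** Sums of the largest magnitudes are norms (Ky Fan), and $\sigma_{a+j}(u+w)\le\sigma_{a+1}(u)+\sigma_j(w)$ (Weyl). Also $\langle u,w\rangle\le\sum_j\sigma_j(u)\sigma_j(w)$, with equality only if $u$ and $w$ have a simultaneous ordered decomposition (von Neumann; see Lewis, 1995). Hence the proximal map of a function of the magnitudes acts on the magnitudes alone.

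**(ii) Dual Sudakov inequality** (Pajor and Tomczak-Jaegermann, 1986). For any norm $|\cdot|$, the Euclidean ball of radius $a$ is covered by at most $\exp(Ca^2(\mathbb E|g|)^2)$ unit balls of that norm, where $g$ is standard Gaussian. For $m\times m$ matrices, $\mathbb E\|g\|_\infty\le2\sqrt m$.

**(iii) Random arrays.** A uniform sign matrix with at most $m$ rows and columns has expected operator norm at most $C\sqrt m$. In either setting, independent symmetrically distributed $X_i$ with $\|X_i\|_\infty\le a$ satisfy (Tropp, 2012)
$$
\Pr\Big(\Big\|\frac1n\sum_iX_i\Big\|_\infty>t\Big)\le2m\,e^{-nt^2/(2a^2)}.
$$

**(iv) Hamming distance.** For nonempty $F\subseteq\{\pm1\}^Q$ and uniform $\omega$,
$$
\mathbb E\operatorname{dist}(\omega,F)\le\sqrt{Q(Q-\log_2|F|)}.
$$
This follows by applying the bounded differences inequality to the event $\operatorname{dist}(\omega,F)=0$.

**(v) Hellinger distance.** We have $\mathsf H^2(P,P'):=\sum(\sqrt P-\sqrt{P'})^2\le\mathrm{KL}(P\|P')$. If a uniform bit selects between $P$ and $P'$, its mutual information with the sample is at most $\frac12\sum(P-P')^2/(P+P')\le\mathsf H^2(P,P')$.

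**(vi) Fano's inequality.** Suppose an event has probability $p$ under the law of $(S,V,\Pi)$, and at most $p_0$ when $V$ and $\Pi$ are made independent given $S$. Then $p\ln(1/p_0)\le I(V;\Pi\mid S)+\ln2$.

**(vii) Freedman's inequality** (Freedman, 1975). A martingale starting at zero, with increments bounded by 1 and total conditional variance at most $v$, ever reaches absolute value $a$ with probability at most $2e^{-a^2/(2v+2a)}$.
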